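# Commitment Games with Unconditional Private Disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

DiGiovanni and Clifton showed that commitment devices able to disclose private information conditionally support every feasible and interim individually rational payoff. We ask when the conditionality is needed. In our model, devices exchange only unverifiable reports, which the players cannot read. Before anyone commits, each player can privately prove to any other that their type lies in a set of their choice.

Consider finite games with payoffs in $[0,1]$. With four or more players, one round of disclosure implements, in exact Bayesian Nash equilibrium, every feasible payoff that is individually rational by a margin of $C\sqrt{\kappa\log m}$. Here $C$ is an absolute constant, $\kappa$ bounds the collision probability of each informed player's type given the other types, and $m$ counts type–action pairs. With three players, the same holds given three rounds and real-valued cheap talk, both private and public. With three players and two rounds, or two players and any finite number of rounds, exact implementation can fail at margin $1/3$ however small $\kappa$ is. For a fixed number of players and sufficiently large action sets, we show that our margin is optimal up to a constant factor.

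## 1 Introduction

When must an agent be able to make its evidence conditional on what others have promised? Cooperation under private information often requires proof, but a counterpart who has seen the proof may use it to attack. DiGiovanni and Clifton (2023) resolve this conflict with devices that verifiably reveal their owner's type only to devices that have made the right commitment. This removes the incentive compatibility constraint from the folk theorem of Forges (2013).

Such a device must itself be able to certify facts about its owner. Evidence more commonly passes between the parties, through an inspection or a document. It cannot be taken back, and the recipient remains free to walk away or to lie about what they saw.

We show that this weaker kind of evidence is often enough. A player shows each of three others a long list of possible types. No single list is of much use for exploiting the player, but any two lists have only the true type in common. The devices can therefore check the player's claim even if one recipient lies. We make three contributions, all for payoffs in $[0,1]$ and unrestricted partial disclosure:

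1. We prove a folk theorem for one round of unconditional disclosure among four or more players (Theorem 1). It allows correlated types and gives exact equilibria. It requires a margin of individual rationality, which is small when types are hard to guess. For independent atomless types, any positive margin suffices under a regularity condition (Proposition 1).
2. We determine what happens with fewer players. With real-valued private and public cheap talk, three players obtain the same theorem in three rounds and cannot in two. Two players cannot in any finite number of rounds (Theorems 1 and 2).
3. We show that the margin is unavoidable. In the cases covered by Theorem 1, fix the number of players and give each $K$ independent, equally likely types ($K\ge6$ even) and up to $A\ge K^2$ actions. The worst-case margin is then $\Theta(\min\{1,\sqrt{(\log A)/K}\})$, however many further rounds are allowed (Corollary 1).

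## 2 Related Work

**Commitment games.** Kalai et al. (2010) proved a commitment folk theorem under complete information. In Bayesian games, Forges (2013) obtains the payoffs that are feasible, interim individually rational (INTIR) and incentive compatible. DiGiovanni and Clifton (2023) obtain all feasible and INTIR payoffs. Their Proposition 2 treats unconditional disclosure by updating the common prior and then imposing incentive compatibility. Their definitions also allow different recipients to be shown different evidence, and this is the possibility we exploit.

**Evidence and private signals.** Forges and Koessler (2005) and Whitmeyer and Zhang (2026) study evidence submitted to a mediator. Here only interested players can inspect evidence. The closest idea to our construction is due to Zhu (2023), whose principal commits to signals that are individually uninformative, jointly revealing and robust to one misreport. Our senders know their types and cannot commit to a signal distribution. Kuwahara, Mikami and Yamamoto (2026) place a true type among sampled fictitious ones to design public signals. Proposition 1 uses such lists as evidence.

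**Secret sharing and cheap talk.** Our thresholds parallel those for statistical verifiable secret sharing with one corrupt party. There, four parties need one round and three parties need three (Patra et al. 2009; Kumaresan, Patra and Pandu Rangan 2010). Kuwahara (2026) shows that real-valued cheap talk replaces a mediator in two rounds with four players, in four rounds with three, and in general never with two.

These results let a player choose which input to supply, so they leave incentive compatibility in force. Binding a player to their *true* type requires evidence. Unlike a secret share, evidence rules out some types and so cannot be perfectly hiding. Our bounds measure the cost of this leak.

## 3 Preliminaries: Individual Rationality and Exploitable Evidence

### 3.1 Definitions

A base game $G$ has $n$ players, finite type sets $T_i$, a common prior $q$, finite action sets $\mathcal A_i$ and payoffs $u_i(\mathbf t,\mathbf a)\in[0,1]$. Every type has positive probability. A correlated policy $\mu(\cdot\mid\mathbf t)$ induces the **feasible** payoff $x_j(t_j)=\mathbb E[u_j(\mathbf t,\mu)\mid t_j]$.

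**Definition 1.** The payoff $\mathbf x$ induced by $\mu$ has **margin** $\sigma$ if, for each $j$, there is a punishment policy $\tau_{-j}(\cdot\mid\mathbf t_{-j})$ such that the functions
$$g_{j,a_j}(\mathbf t)=u_j(\mathbf t,\mu)-u_j(\mathbf t,(a_j,\tau_{-j}))$$
satisfy $\mathbb E[g_{j,a_j}\mid t_j]\ge\sigma$ for all $t_j$ and $a_j$.

Margin $0$ is INTIR. Note that $|g_{j,a_j}|\le1$.

**Definition 2.** Player $i$ is **informed** if $|T_i|>1$. We assume that some player is informed, and set
$$\kappa=\max_{i\text{ informed}}\ \max_{\mathbf t_{-i}:\,q(\mathbf t_{-i})>0}\ \sum_{s\in T_i}q(s\mid\mathbf t_{-i})^2,\qquad m=\sum_j|T_j||\mathcal A_j|.$$

If types are independent and uniform on $K$ values, then $\kappa=1/K$.

### 3.2 Motivating example

**Example 1 (A treaty and a weak point).** Let $n\in\{2,3\}$. Player 1's type is uniform on $\{1,\dots,K\}$, with $K$ even. Its parity $\theta$ determines both the fair treaty and player 1's weak point. Player $n$ is a rival, and is the only player with a choice of action. If $n=3$, player 2 is a bystander. Types are independent, and only $\theta$ affects payoffs.

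| Rival's action | Player 1 | Bystander | Rival |
|---|---|---|---|
| treaty $\theta$ | $1/3$ | $1/3$ | $5/6$ |
| treaty $1-\theta$ | $1$ | $1$ | $0$ |
| attack $\theta$ | $0$ | $1$ | $1$ |
| attack $1-\theta$ | $0$ | $1$ | $0$ |
| raid | $1$ | $0$ | $0$ |

The target is treaty $\theta$. It uniquely maximizes $u_1+u_n$, so it is ex post efficient and no other outcome gives the same payoffs. It has margin $1/3$: an attack punishes player 1, a raid punishes the bystander, and a rival who learns nothing earns at most $1/2$.

Conditional disclosure therefore implements the target. Without evidence, player 1 would lie about $\theta$. Given full evidence in advance, the rival would attack.

## 4 Commitment Games with Unconditional Disclosure

### 4.1 Setup

After types are drawn, play has two phases.

The **disclosure phase** has $R\ge1$ rounds of simultaneous messages. In each round, player $i$ privately shows each $j\ne i$ any set $\Theta_{ij}\subseteq T_i$ that contains $t_i$. Players may also send private cheap talk and make public cheap-talk announcements. *Silence* means the set $T_i$ and an empty message. A recipient cannot prove to anyone else what they were shown.

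In the **commitment phase**, each player simultaneously either submits a device $d_i\in D_i$ or stays uncommitted and chooses an action. A device plays $r^i_{d_i}(\mathbf d_{-i},c)$, where $c$ is a randomization signal and $\mathbf d_{-i}$ records each other player's device or decision not to commit. Uncommitted players observe neither the devices nor $c$.

As in Forges (2013), the device spaces are part of the design, and devices cannot verify types. A device can carry a report for the other devices to read, but every type can submit every device.

Message and device spaces are standard Borel. Strategies are measurable functions of a player's **view**: their type, a private random seed, and the messages received so far. Write $V_j$ for player $j$'s view at the end of the disclosure phase.

A payoff is **$R$-implementable** if it is a Bayesian Nash equilibrium payoff for some choice of message spaces and devices. Such a payoff is feasible. It is also INTIR, since a player can stay silent and uncommitted. The conditional folk theorem is therefore an upper bound on what can be achieved here.

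### 4.2 Folk theorem

**Theorem 1.** *Let $\mathbf x$ be feasible with margin at least $1250\sqrt{\kappa\ln(2m)}$.*

1. *If $n\ge4$, then $\mathbf x$ is 1-implementable, without cheap talk in the disclosure phase.*
2. *If $n=3$, then $\mathbf x$ is 3-implementable.*

We first reduce the problem to certifying types. A *report* consists of a claimed type and a claimed record of the disclosure phase. A *scheme* consists of disclosure strategies and, for each $i$, a *verdict* $v_i\in T_i\cup\{\text{fail}\}$ computed from the $n$ reports. A player *follows* the scheme by using their disclosure strategy, committing, and reporting truthfully.

**Lemma 1.** *Suppose an $R$-round scheme has the following properties almost surely, for every player $j$, type $t_j$ and strategy of $j$, when the others follow it.*

- *(a) If $j$ commits, then $v_i=t_i$ for all $i\ne j$, and $v_j\in\{t_j,\mathrm{fail}\}$. If $j$ follows the scheme, then $v_j=t_j$.*
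- *(b) If $j$ commits, then $V_j$ determines whether $v_j=\mathrm{fail}$.*
- *(c) Every $g_{j,a_j}$ has nonnegative mean under the posterior given $V_j$.*

*Then $\mathbf x$ is $R$-implementable.*

*Proof.* Let $D_i$ be the set of reports. If all commit and no verdict fails, the devices play $\mu(\cdot\mid v_1,\dots,v_n)$. If $j$ alone is uncommitted, or all commit and $v_j$ alone fails, the other devices play $\tau_{-j}$ at their claimed types. In all remaining cases a device plays a fixed action.

Following the scheme yields $\mathbf x$. Suppose $j$ deviates. By (a) and (b), $V_j$ determines which of two policies is played: $\mu(\cdot\mid\mathbf t)$, or $(a_j,\tau_{-j}(\cdot\mid\mathbf t_{-j}))$ for an action $a_j$ determined by $V_j$. By (c), player $j$'s conditional payoff is at most $\mathbb E[u_j(\mathbf t,\mu)\mid V_j]$ in both cases. Averaging gives at most $x_j(t_j)$. ∎

The next lemma supplies the evidence. An exact equilibrium needs *every* list that is shown to be harmless, since a player who received a useful list would walk away. Discarding bad lists could itself leak information, and the proof in Appendix A controls this effect.

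**Lemma 2.** *Let $\delta=5\sqrt{\kappa\ln(2m)}\le1/250$. Each informed player $i$ can use $t_i$ and a private seed to draw sets $S_i^1,S_i^2,S_i^3\subseteq T_i$ with the following properties.*

1. *Any two of the three sets intersect in exactly $\{t_i\}$.*
2. *Suppose $j$ sees one prespecified set from each of at most three other players. For every $t_j$, every $a_j$ and every observation of positive probability,*
$$\big|\mathbb E[g_{j,a_j}\mid t_j,\text{observation}]-\mathbb E[g_{j,a_j}\mid t_j]\big|\le200\delta.$$

In Theorem 1 the margin is at least $250\delta$ and at most $1$, so Lemma 2 applies. In both parts, an uninformed player discloses nothing, and their verdict is always their unique type.

*Proof of Theorem 1, part 1.* The *witnesses* of an informed player $i$ are $i+1,i+2,i+3$ modulo $n$. Player $i$ shows $S_i^\ell$ to witness $i+\ell$. If $i$ claims type $s$, set $v_i=s$ when every type other than $s$ is missing from at least one of the three sets that the witnesses report. Otherwise $v_i$ fails.

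If $i$ follows the scheme, each false type is missing from at least two of the sets. At least one of those two is reported truthfully, so $v_i=t_i$.

If $j$ deviates, then $j$'s witnesses report truthfully, and all three reported sets contain $t_j$. So no claim other than $t_j$ can be accepted. This proves (a). Acceptance depends only on $j$'s own disclosures and claim, which gives (b). Finally, $j$ is a witness for at most three players, so Lemma 2 and the margin give (c). ∎

For continuous types, the required margin can be arbitrarily small. A class of functions is *Glivenko–Cantelli* if the supremum over the class of the absolute difference between sample mean and expectation is measurable and tends to zero in probability.

**Proposition 1.** *Let $n\ge4$, and allow standard Borel type and action spaces with measurable payoffs in $[0,1]$. Suppose types are independent and atomless, and finite sets can be disclosed. Let $\mathbf x$ be feasible with positive margin. If, for each $i$, the class*
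$$\mathcal H_i=\{s\mapsto g_{j,a_j}(s,\mathbf t_{-i}):\ j\ne i,\ a_j\in\mathcal A_j,\ \mathbf t_{-i}\in T_{-i}\}$$
*is Glivenko–Cantelli for the law of $t_i$, then $\mathbf x$ is 1-implementable.*

The condition holds, for example, if the spaces are compact metric and $g_{j,a_j}(\mathbf t)$ is jointly continuous in $(a_j,\mathbf t)$. The proof is in Appendix B.

## 5 Implementation with Three Players

With two witnesses, a sender who withholds evidence looks like a witness who denies receiving it. We settle such disputes before anyone commits. If the sender accuses one witness, the other witness is not the deviator and can safely be shown everything.

This is player elimination (Hirt, Maurer and Przydatek 2000), which Kuwahara (2026) also uses. We combine it with a tensor-product test on shared data (see Boneh et al. 2019) and authentication in the style of Rabin and Ben-Or (1989).

We compute in the ring $\mathbb Z_2$ of 2-adic integers. It is an integral domain containing $\mathbb Z$, with an atomless, translation-invariant probability measure that we call uniform. An element is an infinite bit string, so it can be sent as a real number.

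**The scheme.** The following procedure runs in parallel for each informed sender $i$, with independent randomness. Call the other players $j$ and $k$, and let $J=T_i\cup\{*,\dagger\}$. For a $J\times J$ matrix, $\operatorname{tr}$ denotes the sum of the diagonal entries indexed by $T_i$.

*Round 1.* Player $i$ shows $S_i^1$ to $j$ and $S_i^2$ to $k$. Let $y,z\in\mathbb Z_2^J$ be the indicators of these sets on $T_i$, with independent uniform entries at $*$ and $\dagger$. Player $i$ draws a uniform matrix $M$, sets $M'=yz^\top-M$, and sends $(y,M)$ to $j$ and $(z,M')$ to $k$. Simultaneously, $j$ announces independent vectors $\rho,\rho'$, uniform subject to $\rho_*=\rho'_*=1$.

A witness always reads the $T_i$-entries of their vector from the set actually shown. Malformed messages are read as fixed defaults.

*Round 2.* The witnesses announce, respectively,
$$(\alpha,\beta,\gamma)=(\rho^\top y,\ \rho^\top M\rho',\ \operatorname{tr}M),\qquad(\alpha',\beta',\gamma')=(z^\top\rho',\ \rho^\top M'\rho',\ \operatorname{tr}M').$$
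The *test passes* if $\beta+\beta'=\alpha\alpha'$ and $\gamma+\gamma'=1$.

*Round 3.* Player $i$ recomputes both announcements. If one is wrong, $i$ publicly accuses its author and shows $\{t_i\}$ to the other witness.

*Verdict.* The public history is recovered from the three reports by majority.

- If $i$ made an accusation, then $v_i=s$ if the other witness reports being shown $\{s\}$ in round 3. Otherwise $v_i$ fails.
- If there was no accusation and the test did not pass, $v_i$ fails.
- If there was no accusation and the test passed, check whether the witnesses' reported data satisfy $M+M'=yz^\top$ and their reported sets meet in a single point. If so, $v_i$ is that point. If not, $v_i$ is the type that $i$ claims.

*Proof of Theorem 1, part 2.* We check the conditions of Lemma 1 for each role the deviator can have.

**A deviating sender $i$.** Both witnesses are honest. After an accusation the verdict is $t_i$ or fail, because the only singleton $i$ can show is $\{t_i\}$.

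Suppose there is no accusation. The matrix $Q=M+M'-yz^\top$ is fixed in round 1, independently of $\rho,\rho'$. If $Q\ne0$, then $\rho^\top Q\rho'$ is a nonzero polynomial in the free coordinates, since distinct entries of $Q$ multiply distinct monomials. Over an integral domain, a nonzero polynomial in independent atomless variables is almost surely nonzero, by induction on the number of variables.

So, almost surely, passing the test implies $Q=0$ and hence $\operatorname{tr}(yz^\top)=1$. The two disclosed sets then meet in exactly one point, which must be $t_i$. Thus $v_i\in\{t_i,\text{fail}\}$. Failure depends only on the public history and $i$'s own disclosures, which gives (b).

**What a deviating witness learns.** Let $i$ be honest and let $j$ deviate. The case of $k$ is symmetric: $M'$ is also uniform and independent of $(y,z)$, and we will not use the randomness of $\rho,\rho'$.

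In round 1, $j$ receives $S_i^1$ and independent noise. In round 2, $k$ announces $(\alpha',\alpha\alpha'-\beta,1-\gamma)$, where $(\alpha,\beta,\gamma)$ is the announcement $j$ should make. Now $\alpha'$ is $z_*$ plus terms fixed independently of $z_*$. It is therefore uniform and independent of the types and all draws other than $z_*$.

In round 3, whether $j$ is accused depends only on whether $j$ announced correctly. Player $k$ is never accused, so $j$ is shown nothing more. The run in which $j$ is the sender returns only the challenges and functions of them and of $j$'s own messages.

Hence $V_j$ carries no information about $\mathbf t$ beyond $t_j$ and the sets shown in round 1. Lemma 2 gives (c). Moreover, $z_\dagger$ is independent of $V_j$.

**What a deviating witness can change.** If $j$ announces incorrectly, then $k$ is shown $\{t_i\}$ and $v_i=t_i$. Otherwise the test passes without an accusation. Let $j$ report $(\hat y,\hat M)$. If $\hat y=y$, both branches of the verdict give $t_i$.

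If $\hat y_s\ne y_s$ for some $s\in J$, the identity $\hat M+M'=\hat yz^\top$ would require
$$(\hat M-M)_{s\dagger}=(\hat y_s-y_s)\,z_\dagger.$$
Given $V_j$, at most one value of $z_\dagger$ solves this equation. So the identity almost surely fails, and the verdict is $i$'s truthful claim.

This argument also covers a witness who follows the scheme. It completes (a), and Lemma 1 applies. ∎

## 6 Limits of Unconditional Disclosure

### 6.1 Too few players or rounds

**Theorem 2.** *Consider Example 1 with any even $K$, any devices and any Bayesian Nash equilibrium. Let $\varepsilon$ be the probability that the outcome is not treaty $\theta$.*

1. *If $n=2$, then $\varepsilon\ge1/16$ for every finite $R$.*
2. *If $n=3$ and $R\le2$, then $\varepsilon>0$. If in addition the bystander is uninformed, then $\varepsilon\ge1/19$.*

We use the standard resampling argument against unconditionally secure bit commitment. Write $\omega_i$ for player $i$'s type and seed, and $U_i$ for their ex ante equilibrium payoff.

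**Lemma 3.** *Let two parties with independent inputs $X,Y$ hold a finite conversation with transcript $H$, and let $\theta(X)$ be binary. Draw $X'$ afresh from the law of $X$ given $H$. Then $(X',Y)$ has the law of $(X,Y)$ and almost surely produces the same transcript. Moreover, $\Pr(\theta(X')\ne\theta(X))$ is at least the smallest error probability in guessing $\theta(X)$ from $H$.*

*Proof.* Given the past, each message is a function of one input. By induction on rounds, $X$ and $Y$ are independent given $H$. So $(X',Y,H)$ has the law of $(X,Y,H)$. With $p=\Pr(\theta=1\mid H)$, the probability of disagreement is $\mathbb E[2p(1-p)]\ge\mathbb E[\min\{p,1-p\}]$. ∎

*Proof of Theorem 2.* **Part 1.** Let player 1 follow the equilibrium through the disclosure phase, resample $\omega_1$ as in Lemma 3, and make the commitment choice of the resampled input. Let $\theta'$ be its parity and put $\pi=\Pr(\theta'\ne\theta)$.

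The outcome is treaty $\theta'$ with probability $1-\varepsilon$. Since the deviation is unprofitable,
$$\tfrac13(1-\varepsilon)+\tfrac23(\pi-\varepsilon)\le U_1\le\tfrac13(1-\varepsilon)+\varepsilon.$$
Thus $\pi\le5\varepsilon/2$. The rival could stay uncommitted and attack the likelier parity, so Lemma 3 gives $\pi\ge1-U_2\ge(1-\varepsilon)/6$. Together these give $\varepsilon\ge1/16$.

**Part 2.** We may take $R=2$, adding an ignored round if necessary. Suppose $\varepsilon=0$.

Define the *cut play* by running the equilibrium strategies with player 1's private messages to player 2 replaced by silence. Player 1 can bring this about by withholding those messages, and player 2 by ignoring them. So it gives each of them at most $1/3$. But $u_1+u_2\ge2/3$, with equality only at treaty $\theta$. The cut play therefore ends in treaty $\theta$ almost surely.

Let $O_\ell$ be what player 1 announces or sends to player 3 in round $\ell$, and let $O=(O_1,O_2)$. Here $O_1$ depends only on $\omega_1$, and $O_2$ only on $\omega_1$ and the messages player 1 receives in round 1. So $O$ is the same in the cut play as in equilibrium.

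The rival sees $O$ and prefers not to attack, so each parity has probability at least $1/6$ given $O$. Almost surely, then, there is a type $s$ of parity $1-\theta$ with $\Pr(t_1=s\mid O)>0$. Almost surely any such type satisfies
$$\Pr(t_1=s\mid O_1)>0\quad\text{and}\quad s\text{ lies in the set disclosed in }O_2.\tag{1}$$

Now let player 1 start the cut play, and after round 1 draw $\omega_1'$ afresh from the law of $\omega_1$ given $O_1$. Player 1 *switches* if $\omega_1'$ has the opposite parity and the set it would show player 3 in round 2 contains the true type. After switching, player 1 completes the cut play as $\omega_1'$. Otherwise they complete it as $\omega_1$.

The triple $(\omega_1',\omega_2,\omega_3)$ has the prior law, and switching reproduces its cut play. So player 1 almost surely earns $1$ after switching and $1/3$ otherwise. Given this triple, the true type has law $\Pr(t_1=\cdot\mid O_1)$. Applying (1) to the triple shows that switching has positive probability. The deviation is profitable, a contradiction.

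The bound for an uninformed bystander is proved in Appendix C. ∎

### 6.2 The margin is unavoidable

Consider $n$-player games in which types are independent and uniform on $K$ values, and each player has at most $A$ actions. Let $\Delta_{n,R}(K,A)$ be the supremum of the margins of feasible, INTIR payoffs in these games that are not $R$-implementable, or $0$ if there are none.

**Theorem 3.** *There is an absolute constant $c_1>0$ such that, for all $n\ge2$, all $R$, all even $K$ and all integers $1\le b\le K$,*
$$\Delta_{n,R}(K,\,2+K2^{b+1})\ge\frac{c_1}{n}\sqrt{\frac bK},\qquad\Delta_{n,1}(K,\,2+2^{b+1})\ge\frac{c_1}{n}\sqrt{\frac bK}.$$
*Both bounds are witnessed by ex post efficient payoffs.*

*Proof.* We use the following consequence of Litvak et al. (2005). There is an absolute constant $c_0\in(0,1]$ such that, for every $K$, some vectors $f_1,\dots,f_{2K}\in\{\pm1\}^K$ satisfy
$$\frac1{2K}\sum_\ell|\langle f_\ell,z\rangle|\ge c_0\|z\|_2\qquad\text{for all }z\in\mathbb R^K.$$

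Split $\{1,\dots,K\}$ into $b$ blocks, each of size at most $2K/b$. Let $F$ consist of the vectors obtained from the $f_\ell$ by changing signs on whole blocks. Write $z_B$ for $z$ with the entries outside block $B$ set to zero. Choosing the best sign on each block and averaging over $\ell$ gives
$$\max_{f\in F}\langle f,z\rangle\ge c_0\sum_B\|z_B\|_2\ge c_0\sqrt{\frac b{2K}}\,\|z\|_1.\tag{2}$$

**The game.** Put $\sigma=\frac{c_0}{16n}\sqrt{b/(2K)}$, and let $\theta$ be the parity of $t_1$. Player 1 has one action. Every other player is a *receiver*, who chooses treaty 0, treaty 1, or an attack $f\in F$.

- A receiver who plays $f$ earns $\frac12-\sigma+\frac18(f(t_1)-\bar f)$, where $\bar f$ is the average entry of $f$.
- A receiver who chooses a treaty earns $1/2$ if all receivers choose treaty $\theta$, and $0$ otherwise.
- Player 1 earns $1/2$ if all receivers choose treaty $\theta$, earns $1$ if all choose treaty $1-\theta$, and earns $0$ otherwise.

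The target is that all receivers choose treaty $\theta$. It has margin $\sigma$: an attack holds player 1 to $0$, and a receiver who learns nothing earns at most $\max\{1/4,\,1/2-\sigma\}$.

The weighted sum $u_1+\frac3{2(n-1)}\sum_{j\ge2}u_j$ equals $5/4$ at the target and is at most $9/8$ elsewhere. So the target is efficient, and an equilibrium with its payoffs must play it almost surely. Suppose there is such an equilibrium.

**Few types can be excluded.** Let $p$ be receiver $j$'s posterior on $t_1$ after the disclosure phase, and let $q_1$ be the uniform law. Since $j$ prefers not to stay uncommitted and attack, almost surely
$$\max_{f\in F}\langle f,p-q_1\rangle\le8\sigma.\tag{3}$$
Let $E_j$ be the set of types excluded by player 1's disclosures to $j$. The posterior vanishes on $E_j$, so $\|p-q_1\|_1\ge2|E_j|/K$. By (2) and (3), $|E_j|\le K/(4n)$. Hence $|\bigcup_jE_j|<K/4$ almost surely.

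**Player 1 can therefore lie.** Let player 1 draw a uniform type $s$ of the opposite parity and play as $s$ for as long as the required disclosures contain $t_1$. Couple this with an equilibrium play of type $s$. Given $s$ and that play, $t_1$ is uniform on $K/2$ types, so it avoids $\bigcup_jE_j$ with probability greater than $1/2$. In that event the imitation is completed and earns $1$. This beats the equilibrium payoff $1/2$, proving the first bound.

**One round.** For the second bound, give each receiver only $2^{b+1}$ attacks. For type $t_j$, these act as the blockwise sign changes of $f_{2t_j-1}$ and $f_{2t_j}$. Let $p$ be the posterior given $\Theta_{1j}$ alone. With one round, $(t_1,\Theta_{1j})$ is independent of $t_j$. Every type $t_j$ must prefer not to attack, so (3) again holds for all of $F$. The rest of the proof is unchanged. ∎

**Corollary 1.** *Let $K$ be even. Implied constants depend only on $n$.*

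1. *If $n=2$, or if $n=3$ and $R\le2$, then $\Delta_{n,R}(K,A)\ge1/3$ for $A\ge5$.*
2. *In all other cases, for $K\ge6$ and $A\ge K^2$,*
$$\Delta_{n,R}(K,A)=\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log A}{K}}\Big\}\Big).$$
3. *If $n\ge4$ and $R=1$, the lower bound in part 2 holds for all $A\ge6$, and $\Delta_{n,1}(K,A)=O\big(\sqrt{\log(KA)/K}\big)$.*

*Proof.* Part 1 follows from Theorem 2. The upper bounds follow from $\Delta_{n,R}\le1$ and Theorem 1, with $\kappa=1/K$ and $m\le nKA$. For the lower bounds, take the largest $b\le K$ for which the game in Theorem 3 has at most $A$ actions. In the stated ranges, $b=\Omega(\min\{K,\log A\})$. ∎

## 7 Discussion

Between two players, conditional disclosure achieves outcomes that no finite exchange of evidence can approach. Among four players with hard-to-guess types, it can be replaced by one round of ordinary evidence, at the cost of a small margin. The devices must still keep their reports confidential, but they need not verify anything themselves.

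The positive results rely on being able to prove membership in a chosen set of types. They do not apply when inspection is all or nothing, as in DiGiovanni and Clifton's war example. They also concern unilateral deviations, since two colluding witnesses learn the sender's type. Like the conditional folk theorem, they use Bayesian Nash equilibrium and do not impose sequential rationality.

Two questions remain open. For a bounded number of actions, our one-round bounds differ by a factor of order $\sqrt{\log K}$. And for three players who are all informed, we rule out only exact implementation in two rounds, so approximate implementation may still be possible.

## A Proof of Lemma 2

**Balanced sets.** Fix an informed player $i$. For $j\ne i$, $t_j\in T_j$ and $h\in\{1\}\cup\{g_{j,a_j}:a_j\in\mathcal A_j\}$, define a seminorm on $\mathbb R^{T_i}$ by
$$\|z\|_{j,t_j,h}=\mathbb E\Big[\,\Big|\sum_sq(s\mid\mathbf t_{-i})\,h(s,\mathbf t_{-i})\,z_s\Big|\ \Bigm|\ t_j\Big].$$
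Let $\|z\|$ be the maximum of these seminorms, of which there are at most $2m$.

The unit vector $e_s$ satisfies $\|e_s\|_{j,t_j,h}\le q(s\mid t_j)$. By convexity, $\sum_sq(s\mid t_j)^2\le\kappa$. In particular, $\|3e_s\|\le\delta$.

Let $\xi$ have independent mean-zero coordinates, each confined to an interval of length 3. Each variance is at most $9/4$, so Cauchy–Schwarz gives $\mathbb E\|\xi\|_{j,t_j,h}\le\frac32\sqrt\kappa$.

The bounded differences inequality (McDiarmid 1989) says that a function of independent variables, which changes by at most $c_s$ when variable $s$ changes, exceeds its mean by $r$ with probability at most $\exp(-2r^2/\sum_sc_s^2)$. Apply it with $c_s=3q(s\mid t_j)$ and $r=3\sqrt{\kappa\ln(2m)}$, and take a union bound:
$$\Pr(\|\xi\|>\delta)\le\frac1{2m}\le\kappa\le\delta.\tag{4}$$
Here we used $\kappa\ge1/|T_i|\ge1/m$.

For $S\subseteq T_i$, put $w_S=3\cdot\mathbf 1_S$. Call $S$ *balanced* if $\|w_S-\mathbf 1\|\le4\delta$.

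**The draw.** Given $t_i=s$, a *raw draw* puts $s$ in all three sets and puts each other type in exactly one, independently and uniformly. Player $i$ uses a raw draw conditioned on all three sets being balanced. Part 1 of the lemma is then immediate.

In a raw draw, each set $S$ has $w_S-\mathbf 1=\xi+2e_s$, with $\xi$ as in (4). So the probability $Z(s)$ that all three sets are balanced is at least $1-3\delta$.

Next, condition a raw draw on one set being a given balanced $S\ni s$. The types outside $S$ are divided between the other two sets by fair coins. Either of those sets, $S'$, therefore satisfies
$$w_{S'}-\mathbf 1=-\tfrac12(w_S-\mathbf 1)+3e_s+\xi,$$
again with $\xi$ as in (4). Because only half of the imbalance of $S$ is passed on, the right side has norm at most $2\delta+\delta+\delta$ with probability at least $1-\delta$. So the conditional probability $Y(S,s)$ that both other sets are balanced is at least $1-2\delta$.

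In the conditioned draw, the likelihood that a specified set equals a balanced $S$ is thus
$$\mathbf 1[s\in S]\,(1/3)^{|S|-1}(2/3)^{|T_i|-|S|}\,\frac{Y(S,s)}{Z(s)}.$$
As a function of $s$, this is proportional to $w_S(s)\lambda_S(s)$ for some $\lambda_S$ with $|\lambda_S-1|\le4\delta$.

**The posterior.** Suppose $j$ sees sets $S_i$ for $i\in I$, where $|I|\le3$. Put
$$W=\prod_{i\in I}w_{S_i}(t_i),\qquad\Lambda=\prod_{i\in I}\lambda_{S_i}(t_i).$$
The senders draw independently given $\mathbf t$. So the posterior mean of $g=g_{j,a_j}$ is $\mathbb E[gW\Lambda\mid t_j]\,/\,\mathbb E[W\Lambda\mid t_j]$.

Expand
$$W-1=\sum_{i\in I}\big(w_{S_i}(t_i)-1\big)\prod_{k\in I,\,k<i}w_{S_k}(t_k).$$
The product in term $i$ depends only on $\mathbf t_{-i}$, and the successive products are at most $1$, $3$ and $9$. Condition on $\mathbf t_{-i}$ in term $i$ and use the balance of $S_i$. For $h\in\{1,g\}$ this gives
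$$|\mathbb E[h(W-1)\mid t_j]|\le13\cdot4\delta=52\delta.$$
Also $|\Lambda-1|\le(1+4\delta)^3-1\le13\delta$. Hence
$$|\mathbb E[hW\Lambda\mid t_j]-\mathbb E[h\mid t_j]|\le52\delta+13\delta(1+52\delta)\le70\delta.$$
The posterior mean of $g$ therefore differs from $\mathbb E[g\mid t_j]$ by at most $140\delta/(1-70\delta)\le200\delta$. ∎

## B Proof of Proposition 1

Let the margin be $12\eta>0$. The *error* of a finite list in $T_i$ is the supremum, over $h\in\mathcal H_i$, of the absolute difference between the list average of $h$ and its prior mean. Choose $N\ge2/\eta$ so that, for every $i$, a list of $N-1$ independent draws from the prior has error at most $\eta$ with probability at least $1-\eta$.

For each of three witnesses independently, player $i$ shows the set consisting of $t_i$ and $N-1$ fresh draws, conditioned on this set having error at most $2\eta$. Adding one point raises the error by at most $2/N$. So for every type $s$, the conditioning event has probability $Z(s)\ge1-\eta$.

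Since the prior is atomless, any two of the sets almost surely meet only in $t_i$. Use the witnesses and verdicts of Theorem 1, part 1, treating any infinite set as $T_i$. Conditions (a) and (b) of Lemma 1 follow as before.

Without the conditioning, the true type would be uniform on the set shown, by exchangeability. With it, the posterior weight of $s$ is proportional to $1/Z(s)$, and so is at least $(1-\eta)/N$. The posterior mean of each $h\in\mathcal H_i$ is therefore within $2\eta$ of its list average, and within $4\eta$ of its prior mean.

Player $j$'s posterior is a product measure in which three factors differ from the prior. Replacing them one at a time changes the mean of any $g_{j,a_j}$ by at most $12\eta$. This gives (c). The proof of Lemma 1 does not use finiteness, so it applies. ∎

## C Proof of Theorem 2 for an Uninformed Bystander

Take $n=3$ and $R=2$, and let player 2 have one type. Let $B$ be player 2's first announcement. Using an independent seed $\zeta$, draw $\omega_2'$ from the law of $\omega_2$ given $B$.

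Define the *split play* by running the equilibrium strategies with the private channel between players 1 and 2 altered. Player 2 receives silence from player 1. Player 1 receives the first-round private message that $\omega_2'$ would send, followed by silence.

Player 2 can bring about the split play, because with only one type the message of $\omega_2'$ is always legal. Player 1 can also bring it about, by staying silent toward player 2, ignoring player 2's private messages, and generating $\omega_2'$ after seeing $B$.

The split play is a conversation between the independent inputs $X=(\omega_1,\zeta)$ and $Y=(\omega_2,\omega_3)$. Its transcript $H$ consists of all announcements and the private messages between players 1 and 3.

Let player 1 bring about the split play and resample $X$ as in Lemma 3 before the commitment phase. Let $\theta'$ be the resampled parity, $a$ the resulting action, and $\pi=\Pr(\theta'\ne\theta)$. Then $(\theta',a)$ has the law of the parity and action under player 2's deviation. Neither deviation is profitable, so
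$$U_1+U_2\ge\mathbb E[u_1(\theta,a)+u_2(\theta',a)]\ge\tfrac23+\tfrac13\pi.$$
The last step uses the payoff table: the sum is always at least $2/3$, and it is at least $1$ when $\theta\ne\theta'$.

It remains to bound $\pi$. Let $O$ again be what player 1 announces or sends to player 3. Then $H$ is a function of $(\omega_2,\omega_3,O)$. Because there are only two rounds, $(\theta,B,O)$ is the same function of $(\omega_1,\omega_2',\omega_3)$ as it is of the true inputs in equilibrium. That triple has the prior law, and $\omega_2$ is independent of it given $B$.

So $\theta$ can be guessed from $H$ no better than from $(B,\omega_3,O)$, which the rival observes in equilibrium. The rival could attack that guess, so Lemma 3 gives $\pi\ge1-U_3$. Hence
$$3U_1+3U_2+U_3\ge3.$$
The sum $3u_1+3u_2+u_3$ equals $17/6$ at treaty $\theta$ and is at most $6$ elsewhere. Therefore $\frac{17}6(1-\varepsilon)+6\varepsilon\ge3$, which gives $\varepsilon\ge1/19$. ∎
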